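\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\bq}{\bar q}
\newcommand{\bPhi}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{Deciding whether the leading claims in a table of $r$-values have been
replicated: a sharp threshold for independent normal tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $r$-value procedure of Heller, Bogomolov and Benjamini controls the false
discovery rate (FDR) over the complete list of findings declared replicated. We
determine when this guarantee extends to the first $k$ findings on the list. We
consider independent one-sided normal tests, with the $K=m^{\delta+o(1)}$ most
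significant of $m$ features followed up, $0<\delta<1$. In the procedure's own
order, the guarantee extends asymptotically to every $k$ up to a critical number
$n_*$ of features with signal in both studies, where
$1/\log n_*\sim 1/\log m+1/\log K$. We find the limiting worst-case FDR
throughout the transition. If $n_*^{1+\eps}$ such features are allowed, there
are examples in which the first $m^c$ claims, for some $c>0$, are all false under
every order that is monotone in the two $p$-values. Sorting by a meta-analysis
$p$-value can fail as soon as the number of such features is unbounded.
\end{abstract}

{\em Reports of large-scale studies usually display a few leading findings, and
later work concentrates on them. In a single study with independent normal tests
this is harmless, because the beginning of a list of discoveries is at least as
reliable as the whole list. We show that a list of replicated findings is
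guaranteed to behave in this way only if the truly replicated signals are rare
enough, and we say how rare.}
\vspace{0.5cm}

Suppose that $m$ features are tested in a primary study, and that the most
promising ones are tested again in a follow-up study. A claim that a feature has
been replicated is true if the feature carries signal in both studies. Heller,
Bogomolov and Benjamini \cite{HBB}, building on \cite{BH13}, attached an
$r$-value to each feature that is followed up. They proved that claiming the
features with $r$-values at most $q$ controls the FDR at level $q$.

Their guarantee concerns the complete set of claims. However, they recommend
printing the $r$-values in tables of results, which are commonly sorted by
meta-analysis $p$-value and cut off after a few rows. They also read a smaller
$r$-value as stronger evidence. It is therefore natural to ask whether their
theorem can be improved so as to cover the first $k$ claims, for every $k$. We
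show how far this is possible.

{\bf One study versus two.} Passing to a subset of the discoveries can destroy
FDR control \cite{FR01,GS11,KSB}. In a single study, however, one subset is safe.
If the $p$-values are independent, uniform under the null, and have concave
distribution functions otherwise, then the $k$ most significant discoveries of
the Benjamini-Hochberg (BH) procedure \cite{BH95} have FDR at most $q$. This
familiar fact (a special case of Lemma \ref{lem-rank} below) holds for one-sided
normal tests with any number and size of effects.

With two studies the argument breaks down. A feature with a very strong effect in
one study, and none in the other, needs only one lucky $p$-value to reach the top
of the list. A feature with moderate effects in both studies needs two. Features
of the second kind may thus make up almost all of the list, while features of the
first kind occupy its beginning.

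{\bf The critical number of replicated signals.} The method of \cite{HBB} was
designed for searches in which true signals are rare. It turns out that rarity is
exactly what protects the beginning of the list. Let $\alpha$ and $\beta$ be the
levels that the procedure assigns to the primary and follow-up studies.\\
{\noindent\bf Definition. }{\sl If $K$ out of $m$ features are followed up, the
critical number $n_*=n_*(m,K)$ is given by}
\begin{equation}\label{eq-nstar}
\frac1{\log n_*}=\frac1{\log(m/\alpha)}+\frac1{\log(K/\beta)}.
\end{equation}

All our results are for independent one-sided normal tests. Theorem
\ref{thm-finite} is a finite-sample bound for the common cut-off selection rules.
It shows that the first $k$ claims, in the procedure's own order, have FDR at most
$q+o(1)$ if $o(n_*)$ features have signal in both studies and at least $K$ are
followed up. Theorem \ref{thm-sharp} gives the exact limit of the worst-case FDR
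when the top $K=m^{\delta+o(1)}$ features are followed up. The limit rises from the
level of the complete list to one as the number of signals passes $n_*$. Theorem
\ref{thm-order} shows that no monotone order can raise the threshold to
$n_*^{1+\eps}$.

\section{Assessing the leading claims from follow-up studies}\label{sec-methods}

We work in the following {\em normal model}. For study $i\in\{1,2\}$ and feature
$j\in\{1,\ldots,m\}$, the statistics $X_{ij}\sim N(\mu_{ij},1)$ are independent,
with $\mu_{ij}\ge0$. The $p$-values are $P_{ij}=\bPhi(X_{ij})$, where
$\bPhi=1-\Phi$. Study 1 is the primary study, and $P_{2j}$ is observed only if
$j$ is followed up. We call the array $(\mu_{ij})$ a configuration.

As in \cite{HBB}, the sets $I_{00},I_{01},I_{10},I_{11}$ contain the features
with a positive mean in neither study, in the follow-up study only, in the primary
study only, and in both. We write $f_{00}=|I_{00}|/m$. A claim about $j$ is true
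if $j\in I_{11}$, and false otherwise.

\subsection{Computation of the ordered list}

\begin{enumerate}
\item Fix the level $q\in(0,1)$, a lower bound $l_{00}\in[0,1)$ for $f_{00}$, and
the emphasis $c_2\in(0,1)$ on the follow-up study. Put
$$\alpha=\frac{(1-c_2)q}{1-l_{00}(1-c_2q)},\qquad \beta=c_2q,\qquad
\bq=(1-l_{00})\alpha+\beta .$$
Then $\bq\le q$. We assume that $\alpha<1$, which always holds if $c_2\ge1/2$.
\item Select a set $\cR_1$ for follow-up from the primary $p$-values, and let
$R_1=|\cR_1|$. For $j\in\cR_1$ compute the {\em score}
$$T_j=\max\left(\frac{mP_{1j}}{\alpha},\ \frac{R_1P_{2j}}{\beta}\right).$$
\item Let $R$ be the largest integer $r\ge0$ such that at least $r$ scores are at
most $r$. Claim the $R$ features in $\cR_2=\{j\in\cR_1:T_j\le R\}$.
\item List the claims by increasing score. Let $\FDP_k$ be the proportion of
false claims among the first $\min(k,R)$, or zero if $R=0$, and let
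$\FDR_k=E(\FDP_k)$.
\end{enumerate}

Steps 1-3 are the step-up form of the procedure that claims all features with
$r$-values at most $q$, see \cite[Section 3.1]{HBB}. The score is $m/q$ times the
quantity called the $e$-value there, computed at level $q$. For $l_{00}=0$, the
order in Step 4 is the order of the $r$-values, with ties broken by the
$e$-values. The FDR of the complete list is $\FDR_m$.

\subsection{Results}

The default choices $q=0.05$, $l_{00}=0.8$, $c_2=0.5$ give $\alpha=0.114$,
$\beta=0.025$ and $\bq=0.048$. For the dimensions of the IgA nephropathy example
in \cite{HBB}, $m=444882$ and $K=61$, we obtain $n_*\approx173$. For those of the
Crohn's disease example, $m=635547$ and $K=126$, we obtain $n_*\approx246$. These
numbers only indicate the scale, since real SNPs are dependent and the transition
is gradual.

The transition takes place on the scale
\begin{equation}\label{eq-x}
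x_m=\left(\frac{\log n}{\log n_*}-1\right)\sqrt{\log(mK)},
\end{equation}
where $n$ is an upper bound for $|I_{11}|$. With the default choices, the
limiting worst-case FDR of the leading claims is $0.048$, $0.076$, $0.27$ and
$0.82$ when $x_m$ tends to $0$, $2$, $4$ and $6$, respectively.

The worst configurations have effects in a single study that are stronger than
the shared effects. Such a pattern can occur. In Table S1 of \cite{HBB}, the two
smallest primary $p$-values belong to SNPs whose follow-up $p$-values are $0.82$
and $0.97$.

\section{Derivation and properties}\label{sec-properties}

{\noindent\bf Definition. }{\sl A cut-off rule selects
$\cR_1=\{j:P_{1j}<\tau\}$, where $\tau\in[0,1]$ is a function of the primary
$p$-values that does not change when $p$-values below $\tau$ are replaced by other
values in $[0,\tau)$.}

Cut-off rules are stable in the sense of \cite{HBB}. Up to events of probability
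zero, they include a fixed cut-off, the BH procedure at level $\alpha$ (with
$\tau=\alpha R_1/m$), and the {\em top-$K$ rule}, for which $\tau$ is the
$(K+1)$th smallest primary $p$-value.

\begin{theorem}\label{thm-finite}
In the normal model, suppose that $\cR_1$ is selected by a cut-off rule, that
$f_{00}\ge l_{00}$, and that $|I_{11}|\le n$, where $n\ge1$. Then for all
integers $k,K\ge1$,
$$\FDR_k\le\bq+2\left(\frac{n}{n_*(m,K)}\right)^{2/3}+\Pr(0<R_1<K).$$
\end{theorem}

The last term vanishes for the top-$K$ rule. No condition is placed on the sizes
of the effects. The next theorem shows that $n_*$ is the right threshold.

\begin{theorem}\label{thm-sharp}
In the normal model with the top-$K$ rule, fix $q,l_{00},c_2$, and let
$m\to\infty$ with $\log K/\log m\to\delta\in(0,1)$. Let $n=n_m\to\infty$, and
suppose that $x_m$ in (\ref{eq-x}) tends to $x\in[-\infty,\infty]$. Let $W_m$ be
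the supremum of $\FDR_k$ over all $k\ge1$ and all configurations with
$f_{00}\ge l_{00}$ and $|I_{11}|\le n$. Then
$$\lim_{m\to\infty}W_m=\frac{\bq}{\bq+(1-\bq)\exp(-x_+^2/8)},\qquad
x_+=\max(x,0).$$
For $x>0$, the same limit is obtained with $k=1$ alone.
\end{theorem}

The proofs are in Appendices \ref{app-upper} and \ref{app-lower}. In words, going
from the complete list to its first entry multiplies the worst-case odds of a
false claim by $\exp(x_+^2/8)$. Since $n_*=m^{\delta/(1+\delta)+o(1)}$, the
threshold is smaller by a power of $m$ than the number of features followed up.

The form of (\ref{eq-nstar}) has the following explanation. The expected number
of false features with score below $r$ can be proportional to $r$. True features
keep pace with them as $r$ decreases if the elasticities $tF'(t)/F(t)$ of their
two $p$-value distributions add up to at most one. For a normal test the
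elasticity is at most $\{\log F(t)/\log t\}^{1/2}$. By the Cauchy-Schwarz
inequality, the two elasticities can add up to more than one at $r=1$ only if the
feature has probability less than $1/n_*$ of scoring below one. Such features
matter only when there are about $n_*$ of them or more.

\section{Variations}

\subsection{Choice of order}

We say that feature $i$ {\em dominates} feature $j$ if $P_{1i}<P_{1j}$ and
$P_{2i}<P_{2j}$. An order of the claims, which may depend on all the data, is
{\em monotone} if $i$ precedes $j$ whenever $i$ dominates $j$. Examples are the
orders given by the score, by the $r$-value with ties broken by the score, by
either $p$-value alone, and by the usual meta-analysis $p$-values.

\begin{theorem}\label{thm-order}
In the normal model, fix $q,l_{00},c_2$, and let $m\to\infty$ with
$\log K/\log m\to\delta\in(0,1)$. Let $\cR_1$ be selected by the top-$K$ rule or
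by the BH procedure at level $\alpha$. There are configurations with
$f_{00}\ge l_{00}$ such that, with probability tending to one, at least $m^c$
claims are true, and every feature in $I_{11}$ is dominated by at least $m^c$
false claims. This can be arranged in either one of the following ways:
\begin{enumerate}
\item For any fixed $\eps>0$, with $|I_{11}|\le n_*(m,K)^{1+\eps}$ and some
constant $c>0$.
\item For any fixed $0<c<(1-\sqrt{1-\delta^2})/2$, with
$|I_{11}|=\lfloor K/4\rfloor$, and with the proportion of $I_{11}$ that is claimed
tending to one in probability.
\end{enumerate}
In particular, with probability tending to one, the first $\lfloor m^c\rfloor$
claims are false in every monotone order.
\end{theorem}

In item 2 the procedure finds almost every replicated signal and its FDR is at
most $q$. Nevertheless, for $\delta$ close to one, a run of $m^c$ false claims
with $c$ close to $1/2$ precedes the first true claim.

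Theorems \ref{thm-finite} and \ref{thm-order} together show that, for the top-$K$
rule, the order by score attains the best threshold among monotone orders, up to
a factor $m^{o(1)}$. The customary order does much worse.

\begin{proposition}\label{prop-meta}
In the setting of Theorem \ref{thm-sharp}, let $n\to\infty$ arbitrarily slowly.
Order the claims by Fisher's combination of the two $p$-values, or by Stouffer's
combination with fixed positive weights. There are configurations with
$f_{00}\ge l_{00}$ and $|I_{11}|\le n$ in which, with probability tending to one,
the first $\lfloor\bq\min(n,\sqrt K)/2\rfloor$ claims are all false.
\end{proposition}

\subsection{FWER-replicability}

Theorem \ref{thm-order} also limits procedures other than that of Section
\ref{sec-methods}. Call a procedure monotone if, whenever it claims a feature, it
also claims every followed-up feature that dominates it. The Bonferroni
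$r$-values of \cite{HBB} give such a procedure, as does any rule that thresholds
the two $p$-values, even at data-dependent thresholds.

\begin{corollary}\label{cor-fwer}
Take the configurations of Theorem \ref{thm-order}, with either of its selection
rules or with all $m$ features followed up. If a monotone procedure has
probability at most $q$ of making $m^c$ or more false claims, then it makes a true
claim with probability at most $q+o(1)$.
\end{corollary}

Indeed, on the event described in Theorem \ref{thm-order}, one true claim forces
$m^c$ false ones. The corollary covers every monotone procedure that controls the
familywise error rate (FWER) at level $q$. In these configurations a monotone
procedure can establish replicability only for many features at once.

\section{Leading claims in other designs}

For a single study, Finner and Roters \cite{FR01} and Goeman and Solari
\cite{GS11} stressed that FDR control does not pass to subsets. Katsevich, Sabatti
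and Bogomolov \cite{KSB} showed how to restore it for a filter that is specified
in advance. Soloff, Xiang and Fithian \cite{SXF} used decreasing $p$-value
densities to identify the last discovery as the least promising one. Our results
show when the two-study problem loses this ordering, even though every individual
$p$-value has a non-increasing density. False discoveries also appear early along
the Lasso path \cite{SBC}, for the different reason of shrinkage bias.

When all features are examined in both studies, replicability procedures more
powerful than the BH procedure on maximum $p$-values have been developed in
\cite{HY14,BH18,WGSSO,LL26}. The FDR guarantees in these works concern the
complete set of claims. Corollary \ref{cor-fwer} applies in that design to any
procedure that thresholds the maximum $p$-value. The use of polynomial sparsity
and normal tail exponents to locate a phase transition goes back to work on signal
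detection, see \cite{DJ04}. Detection boundaries for two sequences were obtained in
\cite{CT17,ZCL}. These concern whether simultaneous signal, or dependence between
the sequences, can be detected at all. We know of no earlier threshold for the FDR
of the leading replicability claims.

\section{Discussion}

The results suggest that a shortened table of replicability claims should be
sorted by score rather than by meta-analysis $p$-value. If many replicated signals
are plausible, the complete list should be reported. A table that shows every
claim, such as Table 1 of \cite{HBB}, is covered by the original guarantee. So is
a uniformly random sample of the claims, which is not a monotone selection.

Our theorems are worst-case statements for independent normal tests. The constant
in Theorem \ref{thm-finite} is not optimized, and Theorem \ref{thm-sharp} is
asymptotic on the slow scale $\sqrt{\log m}$. We have not determined whether
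another monotone order improves on the score inside the transition window, or how
dependence between features moves the threshold.

\appendix

\section{Proof of Theorem \ref{thm-finite} and of the upper bound in Theorem
\ref{thm-sharp}}\label{app-upper}

Let $z(t)=\bPhi^{-1}(t)$. A $p$-value with mean $\mu\ge0$ has the concave
distribution function $F_\mu(t)=\bPhi(z(t)-\mu)$, and we write
$F_{ij}=F_{\mu_{ij}}$. For a given value of $R_1\ge1$, put
$L_1=\log(m/\alpha)$, $L_2=\log(R_1/\beta)$, $L=L_1+L_2$, and
$$h(s)=\left(\frac1{L_1-s}+\frac1{L_2-s}\right)^{-1},\qquad s<\min(L_1,L_2).$$
Thus $h(0)=\log n_*$ when $R_1=K$. Differentiation gives
\begin{equation}\label{eq-hprime}
1+h'(s)=\frac{2h(s)}{L-2s}\in(0,1/2].
\end{equation}
Fix $r_0\in(0,1)$ and a real number $N$, and let $s_0=\log r_0$. Define
\begin{equation}\label{eq-Delta}
\Delta(s_1)=\int_{s_0}^{s_1}\frac{(N-v-h(v))_+}{2h(v)}
\exp\left(\int_{s_0}^v\frac{dw}{2h(w)}\right)dv
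\end{equation}
for $s_0<s_1<\min(L_1,L_2)$, and $\Delta(s_1)=0$ for $s_1\le s_0$. For
$0<\kappa\le1$ let
$$\Psi_\kappa(u)=\min\left\{1,\frac{u}{u+\kappa(1-u)}\right\},\qquad u\ge0.$$
This function is concave and non-decreasing, and $\Psi_\kappa(u)\ge\min(u,1)$.

Let $\cG$ be the $\sigma$-field generated by $\cR_2$ and by the pairs
$(P_{1j},P_{2j})$, $j\notin\cR_2$. When $R>0$, put $\rho=\min(R,m\tau/\alpha)$.
Note that $\log\rho\le\log R_1<\min(L_1,L_2)$. We shall construct
$\cG$-measurable variables $0\le\Omega\le u$, equal to zero when $R=0$, such that
\begin{equation}\label{eq-means}
E(\Omega)\le\bq,\qquad E(u)\le\bq+ne^{-N},
\end{equation}
and such that, whenever $R>0$ and $0<\kappa\le\exp(-\Delta(\log\rho))$,
\begin{align}
E(\FDP_k\mid\cG)&\le u+(1-\kappa)+r_0\Omega,\label{eq-a}\\
E(\FDP_k\mid\cG)&\le\Psi_\kappa(u)+r_0\Omega+\frac5{\kappa\rho^{1/3}}
\quad\text{if }\rho\ge1.\label{eq-b}
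\end{align}
We first show that the two upper bounds follow from
(\ref{eq-means})-(\ref{eq-b}).

\medskip
\textbf{Proof of Theorem \ref{thm-finite}.} We may assume that $\nu=n/n_*<1$. Take
$r_0=\nu^{2/3}$ and $N=\log n_*+s_0/2$. If $R_1\ge K$, then $h(0)\ge\log n_*$, and
(\ref{eq-hprime}) gives, for $v\ge s_0$,
$$v+h(v)\ge s_0+h(s_0)\ge h(0)+s_0/2\ge N.$$
Hence $\Delta=0$, and (\ref{eq-a}) holds with $\kappa=1$. If $0<R_1<K$, we bound
$\FDP_k$ by one. Since $ne^{-N}=\nu r_0^{-1/2}=\nu^{2/3}$, we obtain
$\FDR_k\le\bq+(1+\bq)\nu^{2/3}+\Pr(0<R_1<K)$. \hfill$\square$

\medskip
\textbf{Proof of the upper bound in Theorem \ref{thm-sharp}.} There is nothing to
prove if $x=\infty$. Since $W_m$ is non-decreasing in $n$, we may replace $n$ by
$\max(n,n_*)$, and so assume that $0\le x<\infty$. Here $R_1=K$, the quantities
$L_1,L_2,h(0)$ are all of order $L$, and $L=\log(mK)+O(1)$.

Fix $r_0\in(0,1)$ and $C>1$, and take $N=\log(n/r_0)$. Then
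$N-h(0)=h(0)(x+o(1))/\sqrt L$. Uniformly for $s_0\le v\le(x+1)\sqrt L$, we have
$h(v)=h(0)(1+o(1))$ and, by (\ref{eq-hprime}),
$v+h(v)=h(0)+2h(0)v(1+o(1))/L$. Therefore, on this range,
$$\frac{N-v-h(v)}{2h(v)}=\frac{x\sqrt L/2-v+o(\sqrt L)}{L},$$
and the exponential factor in (\ref{eq-Delta}) is $1+o(1)$. For large $m$,
$N-v-h(v)$ is negative at $v=(x+1)\sqrt L$, and it remains negative for larger $v$
by (\ref{eq-hprime}). Integrating, we obtain
$$\sup_{s_1}\Delta(s_1)\le x^2/8+o(1),\qquad
\sup_{s_1\le\log C}\Delta(s_1)=o(1).$$

Fix $0<\kappa'<e^{-x^2/8}$. When $\rho>C$, apply (\ref{eq-b}) with
$\kappa=\kappa'$. When $\rho\le C$, apply (\ref{eq-a}) with $\kappa=1-o(1)$, and
use $\FDP_k\le1$ and $\min(u,1)\le\Psi_{\kappa'}(u)$. By Jensen's inequality and
(\ref{eq-means}),
$$\FDR_k\le\Psi_{\kappa'}(\bq+r_0)+r_0+\frac5{\kappa'C^{1/3}}+o(1),$$
uniformly in $k$ and in the configuration. Now let $m\to\infty$, and then let
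$r_0\to0$, $C\to\infty$ and $\kappa'\to e^{-x^2/8}$. \hfill$\square$

\medskip
\textbf{Proof of (\ref{eq-means})-(\ref{eq-b}).} We begin with the leave-out
argument of \cite{BY01,BH13}, which we apply also to the whole set of claims. The
claimed features are those whose pairs of $p$-values lie in the box
$$B=\{(t_1,t_2):\ t_1<\tau,\ t_1\le\alpha R/m,\ t_2\le\beta R/R_1\},$$
which we take to be empty if $R=0$. Replacing pairs in $B$ by other points of $B$
changes neither $\tau$ nor $\cR_1$. It also leaves the number of scores at most
$r$ unchanged for every $r\ge R$, so it does not change $R$ or $B$.

For a set $S$ of features, let a superscript $S$ denote a quantity computed after
the pairs in $S$ have been set to $(0,0)$. By the preceding paragraph,
$S\subseteq\cR_2$ if and only if all the pairs in $S$ lie in $B^S$. On this event
$(\tau,R_1,R,B)=(\tau^S,R_1^S,R^S,B^S)$, and the right-hand side depends only on
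the pairs outside $S$. Write
$$\pi_j=F_{1j}(\alpha\rho/m)\,F_{2j}(\beta R/R_1)$$
for the mass that the law of pair $j$ gives to $B$. We obtain two facts.

First, taking $S=\{j\}$, for every function $\phi\ge0$,
\begin{equation}\label{eq-loo}
E\left[\mathbf I(j\in\cR_2)\,\phi(\tau,R_1,R)\right]
=E\left[\pi_j^{\{j\}}\,\phi(\tau^{\{j\}},R_1^{\{j\}},R^{\{j\}})\right],
\end{equation}
where terms with an empty box are zero. Second, $\cR_2=S$ if and only if the pairs
in $S$ lie in $B^S$ and no other pair does. Hence $\tau,R_1,R$ are
$\cG$-measurable, and given $\cG$ the claimed pairs are independent, each with its
own law restricted to $B$. The conditional distribution function of the score of a
claim $j$ is therefore
\begin{equation}\label{eq-H}
H_j(r)=\frac{F_{1j}(\alpha\min(r,\rho)/m)\,F_{2j}(\beta r/R_1)}{\pi_j},
\qquad 0\le r\le R.
\end{equation}

{\em False claims.} By (\ref{eq-H}), $H_j(r)\le r/\rho$ for $j\in I_{01}$, and
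$H_j(r)\le r/R$ for $j\in I_{00}\cup I_{10}$. Let $V'$ and $V''$ be the numbers of
claims of these two kinds, and put $\Omega=V'/\rho+V''/R$. For $j\in I_{01}$ we
have $\pi_j/\rho\le\alpha/m$, so (\ref{eq-loo}) gives
$$E(V'/\rho)\le|I_{01}|\alpha/m\le(1-l_{00})\alpha.$$
For $j\in I_{00}\cup I_{10}$ we have $\pi_j/R\le\beta F_{1j}(\tau)/R_1$. Also,
$j\in\cR_1$ if and only if $P_{1j}<\tau^{\{j\}}$, in which case
$R_1=R_1^{\{j\}}$. Thus
$$E\left(\frac{V''}R\right)\le
\beta\sum_jE\left[\frac{F_{1j}(\tau^{\{j\}})}{\max(R_1^{\{j\}},1)}\right]
=\beta\sum_jE\left[\frac{\mathbf I(j\in\cR_1)}{\max(R_1,1)}\right]\le\beta.$$
It follows that $E(\Omega)\le\bq$.

{\em True claims.} For $j\in I_{11}$ let
$g_j(r)=F_{1j}(\alpha r/m)F_{2j}(\beta r/R_1)/r$. Concavity of $F_{2j}$ gives
$\pi_j/R\le g_j(\rho)$. Call a true claim {\em weak} if $g_j(\rho)<e^{-N}$, and
{\em strong} otherwise. Let $b$ be the number of weak claims, and put
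$u=\Omega+b/R$. By (\ref{eq-loo}), $E(b/R)\le ne^{-N}$, which completes the proof
of (\ref{eq-means}).

For $\rho\le r\le R$, concavity of $F_{2j}$ gives $H_j(r)\ge r/R$. For
$r_0\le r\le\rho$ and a strong claim, (\ref{eq-H}) and item 2 of Lemma
\ref{lem-normal} give
$$H_j(r)\ge\frac rR\cdot\frac{g_j(r)}{g_j(\rho)}\ge\frac rR\,e^{-\Delta(\log\rho)}.$$
So every strong claim satisfies $H_j(r)\ge\kappa r/R$ on $[r_0,R]$. Inequalities
(\ref{eq-a}) and (\ref{eq-b}) now follow from Lemma \ref{lem-rank}, applied
conditionally on $\cG$ with $\min(k,R)$ in place of $k$. \hfill$\square$

\begin{lemma}\label{lem-normal}
Let $\psi(z)=\sqrt{-\log\bPhi(z)}$, and for $\mu\ge0$ and $v>0$ let
$a_\mu(v)=\psi(\psi^{-1}(v)-\mu)$, so that $F_\mu(e^{-v^2})=\exp(-a_\mu(v)^2)$.
\begin{enumerate}
\item We have $0<a_\mu'\le1$. Moreover, $a_\mu'(v)=1-O(D^{-2}\log D)$ as
$D\to\infty$, uniformly over $\mu$ and $v$ with $a_\mu(v)\ge D$.
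\item For $\mu_1,\mu_2\ge0$ and $s<\min(L_1,L_2)$, let
$A_i(s)=a_{\mu_i}(\sqrt{L_i-s})$ and
$$y(s)=s+A_1(s)^2+A_2(s)^2
=-\log\frac{F_{\mu_1}(\alpha e^s/m)F_{\mu_2}(\beta e^s/R_1)}{e^s}.$$
If $y(s_1)\le N$, then $y(s)\le y(s_1)+\Delta(s_1)$ for $s_0\le s\le s_1$.
\end{enumerate}
\end{lemma}

\textbf{Proof of item 1.} Let $\Lambda=-\log\bPhi$, and let $\lambda=\Lambda'$ be
the normal hazard function. Sampford \cite{Sampford} proved that $\lambda''>0$ on
the real line. The function $2\Lambda\lambda'-\lambda^2$ tends to zero at
$-\infty$ and has derivative $2\Lambda\lambda''>0$. Hence
$\psi''=(2\Lambda\lambda'-\lambda^2)/(4\Lambda^{3/2})>0$. With $z=\psi^{-1}(v)$,
it follows that $a_\mu'(v)=\psi'(z-\mu)/\psi'(z)\in(0,1]$.

As $z\to\infty$, we have $\lambda(z)=z+O(1/z)$ and $\Lambda(z)=z^2/2+O(\log z)$.
Therefore $\psi'(z)=2^{-1/2}\{1+O(z^{-2}\log z)\}$. If $a_\mu(v)\ge D$, then
$z\ge z-\mu\ge\psi^{-1}(D)\sim\sqrt2D$, which gives the second assertion.

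\textbf{Proof of item 2.} By item 1, the Cauchy-Schwarz inequality, and the
inequality $\sqrt t-1\le(t-1)/2$,
$$-y'(s)\le\sum_{i=1}^2\frac{A_i(s)}{\sqrt{L_i-s}}-1
\le\sqrt{\frac{y(s)-s}{h(s)}}-1\le\frac{y(s)-s-h(s)}{2h(s)}.$$
Put $d(v)=y(v)-y(s_1)$ and $\chi(v)=\exp(\int_{s}^v dw/(2h(w)))$. Since
$y(s_1)\le N$,
$$-(d\chi)'(v)\le\frac{N-v-h(v)}{2h(v)}\,\chi(v).$$
Integrating from $s$ to $s_1$ gives $d(s)\le\Delta(s_1)$. \hfill$\square$

\begin{lemma}\label{lem-rank}
Let $T_1,\ldots,T_R$ be independent, with continuous distribution functions $H_j$
on $[0,R]$. Let $0<\rho\le R$, $0<\kappa\le1$ and $0<r_0<1$. Suppose that the
indices are divided into $V'$ false ones with $H_j(r)\le r/\rho$, $V''$ false ones
with $H_j(r)\le r/R$, $b$ weak ones with arbitrary $H_j$, and strong ones with
$H_j(r)\ge\kappa r/R$ on $[r_0,R]$. Put $\Omega=V'/\rho+V''/R$ and
$u=\Omega+b/R$. For $1\le k\le R$, the expected proportion of false indices among
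the $k$ smallest $T_j$ is at most:
\begin{enumerate}
\item $u+(1-\kappa)+r_0\Omega$;
\item $\Psi_\kappa(u)+r_0\Omega+5/(\kappa\rho^{1/3})$, if $\rho\ge1$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Write $T_j=H_j^{-1}(U_j)$ with independent uniform $U_j$. For a
false index let $Y_j=\rho U_j$ or $Y_j=RU_j$, according to its kind, so that
$T_j\ge Y_j$. Call a strong index {\em active} if $U_j\le\kappa$, and in that case
let $Y_j=RU_j/\kappa$, so that $T_j\le\max(Y_j,r_0)$. Given the set of active
indices, their $Y_j$ are independent and uniform on $[0,R]$.

Let $\mathcal E$ be the event that $Y_j>r_0$ for all false $j$. Then
$\Pr(\mathcal E^c)\le r_0\Omega$. Consider any list that consists of the false
$Y_j$, the active $Y_j$, and some extra points. We claim that, on $\mathcal E$,
\begin{quote}
$(*)$ the number of false indices among the $k$ smallest $T_j$ is at most the
number of non-active points among the $k$ smallest points of the list (or in the
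whole list, if it is shorter).
\end{quote}
Suppose that $v\ge1$ false indices are among the $k$ smallest $T_j$, and let $j$
be the one with the largest $Y_j$. On $\mathcal E$, every active $i$ with
$Y_i<Y_j$ has $T_i<T_j$, so there are at most $k-v$ such $i$. If $Y_j$ is among
the $k$ smallest points of the list, then so are all $v$ of these false points.
Otherwise the $k$ smallest points lie below $Y_j$, and at most $k-v$ of them are
active. This proves $(*)$.

\textbf{Proof of item 1.} Add an independent extra point, uniform on $[0,R]$, for
each index that is neither false nor active. Given the active set, the list has
$R$ independent points, each uniform on $[0,R]$ or on $[0,\rho]$. For $k<R$, the
$k$th smallest of any $R-1$ of them has mean at most $k$. Hence a point that is
uniform on $[0,w]$ is among the $k$ smallest with probability at most $k/w$. This
bound is trivial for $k=R$. The expected number of extra points is at most
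$b+(1-\kappa)R$. Summing over the non-active points and using $(*)$ gives item 1.

\textbf{Proof of item 2.} We may assume that $u<1$, so that $V'<\rho$. Let
$\eta=\rho^{-1/3}\le1$. Draw $J'=\lceil(V'/\rho+\eta)R\rceil$ independent uniform
points on $[0,R]$. The number that fall in $[0,\rho]$ is binomial with mean at
least $V'+\eta\rho$. By Chebyshev's inequality, it is less than $V'$ with
probability at most $(V'+\eta\rho)/(\eta\rho)^2\le2\eta$. We realize the $Y_j$ of
the $V'$ false indices of the first kind as the first $V'$ of these points to fall
in $[0,\rho]$, drawing fresh points if there are too few. This gives them the
correct joint law.

Form a list from the $J'$ points, the $V''$ other false $Y_j$, and the $M$ active
$Y_j$. Outside an event of probability at most $2\eta$, it is a list of the kind
considered in $(*)$. Given the active set, its points are independent and uniform
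on $[0,R]$, and $J=J'+V''\le(u+2\eta)R$ of them are non-active. So the expected
number of non-active points among its $k$ smallest is at most $kJ/(J+M)$.

There are at least $(1-u)R$ strong indices. By Chebyshev's inequality,
$M\ge(\kappa(1-u)-\eta)R$ except with probability at most
$1/(4\eta^2R)\le\eta/4$. In that case
$$\frac J{J+M}\le\frac{u+2\eta}{u+\kappa(1-u)}\le\Psi_\kappa(u)+\frac{2\eta}\kappa.$$
The error terms add up to at most $r_0\Omega+5\eta/\kappa$. \hfill$\square$

\section{Proof of the lower bounds}\label{app-lower}

Throughout this appendix $\log K/\log m\to\delta\in(0,1)$. The quantities
$L_2,L,h$ and $y$ are computed with $K$ in place of $R_1$, and
$h_0=h(0)=\log n_*$. ``With high probability'' means with probability tending to
one.

\medskip
\textbf{The configurations.} We shall choose an integer $n'$, a number
$r_1\to\infty$ with $n'+r_1\le K/2$, and means $\mu_1,\mu_2\in(0,\log m]$. The
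configuration then has:
\begin{enumerate}
\item $n'$ features in $I_{11}$, with means $(\mu_1,\mu_2)$;
\item $K'=\lfloor K-n'-r_1\rfloor$ features in $I_{10}$, with means $(m,0)$;
\item $\lfloor(1-l_{00})m\rfloor-n'-K'$ features in $I_{01}$, with means $(0,m)$.
\end{enumerate}
The remaining features are in $I_{00}$, so $f_{00}\ge l_{00}$. For every feature
define $T_j^*=\max(mP_{1j}/\alpha,KP_{2j}/\beta)$. These variables are
independent, and under the top-$K$ rule they equal the scores of the followed-up
features. For $j\in I_{11}$,
$$G(r):=\Pr(T_j^*\le r)=F_{\mu_1}(\alpha r/m)F_{\mu_2}(\beta r/K)=re^{-y(\log r)}.$$
We use the following four facts.
\begin{itemize}
\item[(F1)] With high probability $|X_{ij}-\mu_{ij}|\le2\sqrt{\log m}$ for all
$i,j$. In particular, every $p$-value with mean $m$ is smaller than every
$p$-value with another mean.
\item[(F2)] For $r\le r_1$ bounded away from zero, the numbers of features in
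$I_{01}$ and in $I_{10}$ with $T_j^*\le r$ are binomial, with means
$(1-l_{00})\alpha r(1-o(1))$ and $(K'/K)\beta r(1-o(1))$. If $n'+r_1=o(K)$, these
means add up to $\bq r(1-o(1))$.
\item[(F3)] Under the top-$K$ rule, with high probability all features with
$T_j^*\le r_1$ are followed up. Indeed, the number of null primary $p$-values
below $\alpha r_1/m$ has mean at most $\alpha r_1$, so it is at most $r_1$ with
high probability. Then at most $K'+n'+r_1\le K$ primary $p$-values are below
$\alpha r_1/m$.
\item[(F4)] Under any selection rule, if at least $r$ scores are at most $r$, for
a real $r>0$, then $R\ge r$ and all these features are claimed.
\end{itemize}

\textbf{Proof of the lower bound in Theorem \ref{thm-sharp}.} Fix
$\gamma\in(1-\bq,1)$.

{\em The case $x\le0$.} Take $n'=\lfloor\min(n,\sqrt K)\rfloor$, $r_1=n'/\gamma$
and $\mu_1=\mu_2=\log m$. By (F1), with high probability all $n'=\gamma r_1$
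features in $I_{11}$ have $T_j^*\le r_1$. By (F2), so do $(\bq+o_P(1))r_1$
features in $I_{01}\cup I_{10}$. Since $\gamma+\bq>1$, (F3) and (F4) show that all
these features are claimed and that $R\ge r_1$. Then
$\FDP_m\ge1-n'/r_1=1-\gamma$. Letting $\gamma\downarrow1-\bq$ gives
$\liminf W_m\ge\bq$.

{\em The case $0<x<\infty$.} Take $n'=n=m^{\delta/(1+\delta)+o(1)}$, and define
$\eps$ by $\log(n/\gamma)=(1+\eps)h_0$. Then $\eps\sqrt L\to x$. Take
$r_1=e^{\eps L/2}=m^{o(1)}$, and take $\mu_1,\mu_2$ from Lemma \ref{lem-means}
below. That lemma gives
$$nG(r_1)=\gamma r_1,\qquad \limsup_m nG(r)\le\theta r\quad\text{for each fixed }r>0,$$
where $\theta=\gamma e^{-x^2/8}$. The number of features in
$I_{11}\cup I_{01}\cup I_{10}$ with $T_j^*\le r_1$ is
$(\gamma+\bq+o_P(1))r_1$. By (F3) and (F4), with high probability every feature
with $T_j^*\le r_1$ is claimed, and the first claim is the feature with the
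smallest $T_j^*$.

Let $Z_0$ and $Z_1$ be the minima of $T_j^*$ over $I_{01}\cup I_{10}$ and over
$I_{11}$. They are independent. For fixed $r>0$, (F2) gives
$\Pr(Z_0>r)\to e^{-\bq r}$, while
$\liminf\Pr(Z_1>r)=\liminf(1-G(r))^n\ge e^{-\theta r}$. For a fixed grid
$0=t_0<\cdots<t_J$,
$$\Pr(Z_0<Z_1)\ge\sum_{i=1}^J\Pr(t_{i-1}<Z_0\le t_i)\Pr(Z_1>t_i).$$
Letting $m\to\infty$, and then refining and extending the grid, we obtain
$$\liminf\FDR_1\ge\int_0^\infty\bq e^{-(\bq+\theta)r}dr=\frac{\bq}{\bq+\theta}.$$
Now let $\gamma\downarrow1-\bq$.

{\em The case $x=\infty$.} Apply the previous case with a smaller $n$,
corresponding to an arbitrarily large finite $x$. \hfill$\square$

\medskip
\textbf{Proof of Proposition \ref{prop-meta}.} Use the configuration of the case
$x\le0$. With high probability, at least $\bq\min(n,\sqrt K)/2$ features in
$I_{01}\cup I_{10}$ are claimed. By (F1), each of them has one statistic above
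$m/2$ and the other above $-2\sqrt{\log m}$, whereas both statistics of every
feature in $I_{11}$ are at most $2\log m$. For large $m$, these false claims
therefore precede every true claim in both Fisher's and Stouffer's order.
\hfill$\square$

\medskip
\textbf{Proof of Theorem \ref{thm-order}.} We first show that it suffices to
choose the parameters so that, for some fixed $c'>c$ with $r_2=m^{c'}\le r_1$,
\begin{equation}\label{eq-suff}
n'G(r_1)/r_1\to\infty,\qquad n'G(r_2)\to0.
\end{equation}

Let $C=2/(1-\alpha)$. By the first condition, with high probability at least
$Cr_1$ features in $I_{11}$ have $T_j^*\le r_1$. We claim that every feature with
$T_j^*\le r_1$ is then claimed with high probability. For the top-$K$ rule this
follows from (F3) and (F4).

For the BH rule, at least $r_1$ primary $p$-values are at most $\alpha r_1/m$, so
all such features are followed up. At most $K$ features have a positive primary
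mean. Hence $R_1=r>CK$ would require at least $(1+\alpha)r/2$ null primary
$p$-values below $\alpha r/m$, where at most $\alpha r$ are expected. By the
Chernoff bound, the sum of the probabilities of these events over $r>CK$ tends to
zero. So with high probability $R_1\le CK$, and $T_j\le CT_j^*$ for all
$j\in\cR_1$. Now (F4), with $r=Cr_1$, proves the claim. In particular, under both
rules at least $r_1\ge m^c$ claims are true.

By the second condition in (\ref{eq-suff}), with high probability every
$j\in I_{11}$ has $T_j^*>r_2$. If $P_{1j}>\alpha r_2/m$, then by (F1) feature $j$
is dominated by every $i\in I_{01}$ with $T_i^*\le r_2$. Otherwise
$P_{2j}>\beta r_2/K$, and $j$ is dominated by every $i\in I_{10}$ with
$T_i^*\le r_2$. All these features $i$ are claimed. By (F2), there are more than
$m^c$ of each kind with high probability. It remains to verify (\ref{eq-suff}).

\textbf{Proof of item 1.} Fix $\eps_1\in(0,\eps)$ so small that Lemma
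\ref{lem-means} applies with $\eps_1$ in place of $\eps$ and gives
$y(0)\ge N+\eps_1^2L/10$ for large $m$, where $N=(1+\eps_1)h_0$. Take the means
from that lemma, $r_1=e^{\eps_1L/2}$, $n'=\lceil m^ce^N\rceil$ and $c'=2c$. Recall
that $h_0/\log m\to\delta/(1+\delta)<\delta$. We can therefore choose $\eps_1$,
and then $0<c\le\eps_1^2/60$, small enough that $n'\le n_*^{1+\eps}$,
$n'+r_1\le K/2$ and $r_2\le r_1$ for large $m$.

Then $n'G(r_1)/r_1=n'e^{-N}\ge m^c$. By concavity of $F_{\mu_1}$ and $F_{\mu_2}$,
$G(r)\le r^2G(1)$ for $r\ge1$. Since $L\ge\log m$,
$$n'G(r_2)\le2m^{5c}e^{-\eps_1^2L/10}\to0.$$

\textbf{Proof of item 2.} Take $n'=\lfloor K/4\rfloor$, $r_1=K/\log m$, and
$$\mu_1=z(\alpha r_1/m)+\log\log m,\qquad \mu_2=z(\beta r_1/K)+\log\log m.$$
Then $G(r_1)=\Phi(\log\log m)^2\to1$. This gives the first condition in
(\ref{eq-suff}), and shows that the proportion of $I_{11}$ that is claimed tends
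to one.

Choose $c'$ with $c<c'<(1-\sqrt{1-\delta^2})/2$, so that $c'<\delta$. Here
$\mu_1\sim\sqrt{2(1-\delta)\log m}$ and $\mu_2=o(\sqrt{\log m})$. The estimate
$\log\bPhi(t)\sim-t^2/2$ gives
$$\frac{\log(n'G(r_2))}{\log m}\to
\delta-\left(\sqrt{1-c'}-\sqrt{1-\delta}\right)^2-(\delta-c').$$
The limit is negative if $\sqrt{1-c'}-\sqrt{c'}>\sqrt{1-\delta}$. For $c'<1/2$
this is equivalent to $c'(1-c')<\delta^2/4$, which holds by the choice of $c'$.
\hfill$\square$

\begin{lemma}\label{lem-means}
There is $\eps_0>0$ such that the following holds for large $m$ and
$L^{-2/3}\le\eps\le\eps_0$. Let $N=(1+\eps)h_0$ and $s_1=\eps L/2$. There are
means $\mu_1,\mu_2\in(0,\log m]$ for which $y(s_1)=N$ and, for each fixed real
$s$,
$$y(s)\ge N+\eps^2L/8-O(\eps^3L+\eps\log L).$$
The implied constant does not depend on $\eps$ or $m$.
\end{lemma}

\textbf{Proof.} We choose the means so that the Cauchy-Schwarz step in Lemma
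\ref{lem-normal} is almost an equality. The quantities $L_1,L_2,h_0$ are of order
$L$, and the ratios $h_0/L_1=L_2/L$ and $h_0/L_2=L_1/L$ are bounded away from
one. Put $w_i=\sqrt{h_0/L_i}$, so that $w_1^2+w_2^2=1$, and put $D=\sqrt{N-s_1}$.
If $\eps_0$ is small, then $Dw_i$ is of order $\sqrt L$ and is less than
$\sqrt{L_i-s_1}$.

As $\mu$ ranges over $(0,\infty)$, $a_\mu(v)$ ranges over $(0,v)$. We can
therefore choose $\mu_i>0$ with $A_i(s_1)=Dw_i$. Then $y(s_1)=s_1+D^2=N$, and
$\mu_i=\psi^{-1}(\sqrt{L_i-s_1})-\psi^{-1}(Dw_i)=O(\sqrt L)$.

Fix $s$, and note that $s<s_1$ for large $m$. Write
$\xi=\eps^3\sqrt L+\eps L^{-1/2}\log L$. By item 1 of Lemma \ref{lem-normal} and
Taylor's theorem,
\begin{align*}
A_i(s)&=Dw_i+\left(\sqrt{L_i-s}-\sqrt{L_i-s_1}\right)\left(1-O(L^{-1}\log L)\right)\\
&=Dw_i+\frac{s_1-s}{2L_i^{1/2}}+\frac{s_1^2}{8L_i^{3/2}}+O(\xi),
\end{align*}
and
$$D=\sqrt N-\frac{s_1(1-\eps/2)}{2h_0^{1/2}}-\frac{s_1^2}{8h_0^{3/2}}+O(\xi).$$
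Since $L_1L_2=h_0L$, we have
$$\sum_iw_iL_i^{-1/2}=h_0^{-1/2},\qquad
\sum_iw_iL_i^{-3/2}=h_0^{-3/2}\left(1-\frac{2h_0}L\right).$$
Combining these expressions,
\begin{align*}
A:=w_1A_1(s)+w_2A_2(s)
&=\sqrt N+\frac1{2\sqrt{h_0}}\left(\frac{\eps s_1}2-\frac{s_1^2}{2L}-s\right)+O(\xi)\\
&=\sqrt N+\frac{\eps^2L/8-s}{2\sqrt{h_0}}+O(\xi).
\end{align*}
Finally, $y(s)-s=A_1(s)^2+A_2(s)^2\ge A^2\ge N+2\sqrt N(A-\sqrt N)$. Since
$\sqrt{N/h_0}=1+O(\eps)$, the right-hand side equals
$N+\eps^2L/8-s+O(\xi\sqrt L)$, as required. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{HBB} Heller R, Bogomolov M, Benjamini Y (2014) Deciding whether
follow-up studies have replicated findings in a preliminary large-scale omics
study. {\it Proc Natl Acad Sci USA} 111:16262-16267. arXiv:1310.0606; section and
table numbers refer to the arXiv version.

\bibitem{BH13} Bogomolov M, Heller R (2013) Discovering findings that replicate
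from a primary study of high dimension to a follow-up study. {\it J Am Stat
Assoc} 108:1480-1492.

\bibitem{FR01} Finner H, Roters M (2001) On the false discovery rate and expected
type I errors. {\it Biom J} 43:985-1005.

\bibitem{GS11} Goeman JJ, Solari A (2011) Multiple testing for exploratory
research. {\it Stat Sci} 26:584-597.

\bibitem{KSB} Katsevich E, Sabatti C, Bogomolov M (2023) Filtering the rejection
set while preserving false discovery rate control. {\it J Am Stat Assoc}
118:165-176.

\bibitem{BH95} Benjamini Y, Hochberg Y (1995) Controlling the false discovery
rate: a practical and powerful approach to multiple testing. {\it J R Stat Soc B}
57:289-300.

\bibitem{SXF} Soloff JA, Xiang D, Fithian W (2024) The edge of discovery:
controlling the local false discovery rate at the margin. {\it Ann Stat}
52:580-601.

\bibitem{SBC} Su W, Bogdan M, Cand\`es E (2017) False discoveries occur early on
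the Lasso path. {\it Ann Stat} 45:2133-2150.

\bibitem{HY14} Heller R, Yekutieli D (2014) Replicability analysis for
genome-wide association studies. {\it Ann Appl Stat} 8:481-498.

\bibitem{BH18} Bogomolov M, Heller R (2018) Assessing replicability of findings
across two studies of multiple features. {\it Biometrika} 105:505-516.

\bibitem{WGSSO} Wang J, Gui L, Su WJ, Sabatti C, Owen AB (2022) Detecting
multiple replicating signals using adaptive filtering procedures. {\it Ann Stat}
50:1890-1909.

\bibitem{LL26} Liu Y, Lin X (2026) A nearly minimax optimal method for testing a
large number of composite null hypotheses. arXiv:2612.05211.

\bibitem{DJ04} Donoho D, Jin J (2004) Higher criticism for detecting sparse
heterogeneous mixtures. {\it Ann Stat} 32:962-994.

\bibitem{CT17} Cai TT, Tan XL (2015) Optimal estimation of a quadratic functional
and detection of simultaneous signals. arXiv:1505.01585.

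\bibitem{ZCL} Zhao SD, Cai TT, Li H (2017) Optimal detection of weak positive
latent dependence between two sequences of multiple tests. {\it J Multivar Anal}
160:169-184.

\bibitem{BY01} Benjamini Y, Yekutieli D (2001) The control of the false discovery
rate in multiple testing under dependency. {\it Ann Stat} 29:1165-1188.

\bibitem{Sampford} Sampford MR (1953) Some inequalities on Mill's ratio and
related functions. {\it Ann Math Stat} 24:130-132.

\end{thebibliography}

\end{document}
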